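# Sharp Scaling Laws from Statistical and Approximation Theory for One-Block Transformers on Low-dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The test error of a transformer typically falls as a power of the training set size, and theory ties this power to the intrinsic dimension $d$ of the data. For a $\beta$-Hölder target observed at $n$ random points of a manifold, Havrilla and Liao (2024) proved that empirical risk minimization over a transformer class has squared error $\tilde O(n^{-2\beta/(2\beta+d)})$. Later work has changed the architecture and the assumptions but kept this exponent. With the same network model, estimator and data model, we improve the rate to $\tilde O(n^{-\min\{2\beta/d,\,1\}})$, which is minimax optimal up to logarithmic factors. The network has one block, token dimension three, $O(n)$ heads and weights bounded by a constant. No penalty or smoothness constraint is imposed. The main ingredient is a fixed token embedding, independent of the manifold, under which the whole class has small entropy at coarse scales. The result holds for every $\beta>0$ and every input distribution. For $d\ge2\beta$ it also gives the optimal rate, up to logarithms, at every level of label noise.

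## 1 Introduction

Transformers (Vaswani et al., 2017) obey regular scaling laws: their test loss decays as a power of the model size and of the data size (Kaplan et al., 2020). A leading explanation is geometric. Data lie near a set whose dimension $d$ is far below the ambient dimension $D$, and $d$ determines the powers (Sharma and Kaplan, 2022; Bahri et al., 2021).

Havrilla and Liao (2024) made this explanation rigorous for transformers. They take a $\beta$-Hölder function $f$, $\beta\le1$, on a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$. The inputs $x_1,\dots,x_n$ are drawn independently from a distribution $Q$ on $\mathcal M$, and the labels are $Y_i=f(x_i)$. For a suitable transformer class $\mathcal T$, the estimator

$$\hat{\mathrm T}_n\in\arg\min_{\mathrm T\in\mathcal T}\frac1n\sum_{i=1}^n\big(\mathrm T(x_i)-Y_i\big)^2 \tag{1}$$

has squared error $\tilde O(n^{-2\beta/(2\beta+d)})$, where $\tilde O$ hides constants and logarithmic factors. Subsequent transformer theory has the same exponent (Shen et al., 2025; Shi and Liao, 2026; Lai and Sun, 2026).

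That exponent is optimal for noisy labels (Stone, 1982). For exact labels, interpolation methods are known to converge faster (Kohler and Krzyżak, 2013). Counting parameters does not close this gap. Accuracy $\epsilon$ takes about $\epsilon^{-d/\beta}$ parameters, which gives the bound $\epsilon^2+\epsilon^{-d/\beta}/n$ with or without noise. The difficulty is that a large network may fit all the samples and still make large errors between them. This paper constructs a class in which that does not happen.

**Statistical Theory:** Theorem 1 gives a transformer class over which every minimizer of (1) satisfies

$$\mathbb E\|\hat{\mathrm T}_n-f\|_{L^2(Q)}^2\le\tilde O\big(n^{-\min\{2\beta/d,\,1\}}\big). \tag{2}$$

The exponent is strictly larger than $2\beta/(2\beta+d)$ for all $\beta$ and $d$. By Proposition 1, no estimator improves it.

**Approximation Theory:** Theorem 2 shows that, for $d\ge2\beta$, one block with $\tilde O(\epsilon^{-d/\beta})$ heads and bounded weights approximates $f$ to accuracy $\epsilon$. Lemma 1 shows that the same class has entropy only $\tilde O(\epsilon^{-d/\beta}(\epsilon/\gamma)^2)$ at scale $\gamma$. The factor $(\epsilon/\gamma)^2$ reduces the error bound to $\epsilon^2+\epsilon^2\cdot\epsilon^{-d/\beta}/n$, which yields (2).

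**Scaling Laws and Label Noise:** For exact labels and $d\ge2\beta$, the data exponent equals the model exponent $2\beta/d$. With noise of standard deviation $\nu$, it drops to $2\beta/(2\beta+d)$ once $n$ exceeds about $\nu^{-d/\beta}$.

Our contributions are:

- The optimal exponent for transformer empirical risk minimization with exact labels, for all $\beta>0$ and arbitrary input distributions.
- A bound with the optimal dependence on the noise level when $d\ge2\beta$.
- A one-block approximation theorem with bounded weights, together with a scale-sensitive covering number bound.

Section 2 states the results and Section 3 translates them into scaling laws. Section 4 discusses related work and Section 5 concludes. Appendices A and B contain the notation and the construction. The main proofs are in Appendices C and D, and the supporting lemmas are in Appendices E and F.

## 2 Generalization and Approximation Theory for One-Block Transformers

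### 2.1 Transformer Neural Networks

We use the model of Havrilla and Liao (2024), with $\sigma(t)=t_+=\max\{t,0\}$.

**Definition 1 (Transformer network).** A transformer with $L_T$ blocks, $l$ tokens and token dimension $d_{embd}$ is a map

$$\mathrm T(x)=\mathrm D\circ\mathrm B_{L_T}\circ\dots\circ\mathrm B_1\big(\mathrm{PE}+E'(Ux)^\top\big),\qquad x\in\mathbb R^D,$$

with the following components.

- The embedding $U\in\mathbb R^{l\times D}$, $E'\in\mathbb R^{d_{embd}}$ and the positional encoding $\mathrm{PE}\in\mathbb R^{d_{embd}\times l}$ are fixed.
- A block with $m$ heads maps $H$ to $Z+\mathrm{FFN}(Z)$, where
$$Z=H+\sum_{j=1}^mV_jH\,\sigma\big((K_jH)^\top Q_jH\big),\qquad Q_j,K_j,V_j\in\mathbb R^{d_{embd}\times d_{embd}}.$$
- $\mathrm{FFN}$ is a ReLU network with $L_{\rm FFN}$ affine layers and width $w_{\rm FFN}$, applied to each column.
- The decoder $\mathrm D$ returns the first entry of the last column.

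**Definition 2 (Transformer class).** For a given embedding and positional encoding, $\mathcal T(L_T,L_{\rm FFN},w_{\rm FFN},l,d_{embd},m,R,\kappa)$ consists of all such networks whose attention and feed-forward weights lie in $[-\kappa,\kappa]$ and which satisfy $\|\mathrm T\|_{L^\infty(\mathbb R^D)}\le R$.

All our classes have

$$L_T=1,\qquad L_{\rm FFN}=2,\qquad w_{\rm FFN}=d_{embd}=3,\qquad\kappa=\max\{1,R\}. \tag{3}$$

### 2.2 Assumptions

Fix $M,d\ge1$ and $\beta,C_{\mathcal M},H_f,R>0$.

**Assumption 1 (Domain).** The set $\mathcal M\subset X:=[-M,M]^D$ is compact. For every $0<\delta\le1$, it can be covered by at most $C_{\mathcal M}\delta^{-d}$ Euclidean balls of radius $\delta$.

**Assumption 2 (Target function).** Let $r=\lceil\beta\rceil$. The target $f$ is the restriction to $\mathcal M$ of some $F\in C^{r-1}(\mathbb R^D)$ with $|F|\le R$ and

$$\|\nabla^{r-1}F(x)-\nabla^{r-1}F(x')\|_{\rm op}\le H_f\|x-x'\|_2^{\beta-r+1}.$$

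These assumptions include those of Havrilla and Liao. A compact $d$-dimensional submanifold satisfies Assumption 1. Geodesic and Euclidean distances between its nearby points are comparable, so the two notions of a bounded Hölder function agree up to constants. For $\beta\le1$, the function $\min_{z\in\mathcal M}\{f(z)+H_f\|x-z\|_2^\beta\}$, clipped to $[-R,R]$, is then a valid extension $F$.

Throughout, $C$ denotes constants depending only on $d,\beta,C_{\mathcal M},H_f,R$, and

$$p=\max\{d/\beta,\,2\}.$$

### 2.3 Generalization Theory

Let $Y_i=f(x_i)+\xi_i$, where the $\xi_i\sim N(0,\nu^2)$ are independent of each other and of the inputs. The setting of Havrilla and Liao is $\nu=0$. Minimizers of (1) exist by compactness, and $\hat{\mathrm T}_n$ denotes any measurable choice.

**Theorem 1.** *Let $n\ge1$, $\nu\ge0$, $L_n=\log(eDMn)$ and $\Gamma=D^{d+3}L_n^7$. There is a transformer class $\mathcal T$ satisfying (3) and*

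$$m\le Cn,\qquad l\le Cn^2+C(D^2ML_n)^{12}n^{12/d},$$

*with the following property. For all $\mathcal M$ and $f$ satisfying Assumptions 1 and 2, and every distribution $Q$ on $\mathcal M$,*

$$\mathbb E\|\hat{\mathrm T}_n-f\|_{L^2(Q)}^2\le C\Big(\frac\Gamma n\Big)^{2/p}+C\Big(\frac{\nu^2\Gamma}n\Big)^{2/(p+2)}.$$

*In particular, for $\nu=0$ the error is at most $C(\Gamma/n)^{\min\{2\beta/d,1\}}$.*

Theorem 1 is proved in Appendix D.1. The class is chosen before $\mathcal M$, $f$ and $Q$, so the manifold need not be known. For $d>6$ it has $O(n^2)$ tokens. The proof compares test and training error uniformly over the class; see (11). With exact labels, the rate therefore also holds for any training procedure that reaches a training error of the same order.

For $\beta\le1$, the polynomial dependence on $D$ can be avoided. Suppose a linear map $\Pi:\mathbb R^D\to\mathbb R^{D'}$ changes distances on $\mathcal M$ by at most a factor of two. Apply the theorem to $\Pi\mathcal M$ and $f\circ(\Pi|_{\mathcal M})^{-1}$, and replace $U$ by $U\Pi$. Then $D'$ replaces $D$, and $M$ becomes a bound for $\Pi\mathcal M$. For manifolds, a Gaussian $\Pi$ works with high probability, with $D'$ determined by the dimension, volume and reach (Eftekhari and Wakin, 2015).

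The next lower bound is standard. We prove it in Appendix D.3 to certify optimality in the present model.

**Proposition 1.** *Let $\mathcal M$ be a compact $d$-dimensional submanifold of $\mathbb R^D$. There is $c_0>0$, independent of $n$ and $\nu$, such that every estimator $\hat f$ satisfies*

$$\sup_{f,Q}\mathbb E\|\hat f-f\|_{L^2(Q)}^2\ge c_0\Big(n^{-2/p}+\min\{1,\nu^2/n\}^{2\beta/(2\beta+d)}\Big),$$

*where $f$ ranges over Assumption 2 and $Q$ over distributions on $\mathcal M$.*

Thus Theorem 1 is optimal up to logarithms whenever $\nu=0$. It is also optimal up to logarithms for all $\nu^2\le n$ when $d\ge2\beta$.

### 2.4 Approximation Theory

**Theorem 2.** *Let $0<\epsilon\le1$ and $L=\log(eDM/\epsilon)$. There is a transformer class $\mathcal T_\epsilon$ satisfying (3) and*

$$m\le CD^{d+2}L^4\epsilon^{-p},\qquad l\le C\big(D^{d+2}L^5\epsilon^{-p}\big)^2+C(D^2ML)^{12}\epsilon^{-12/\beta},$$

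*such that, for all $\mathcal M$ and $f$ satisfying Assumptions 1 and 2, some $\mathrm T\in\mathcal T_\epsilon$ has $\|\mathrm T-f\|_{L^\infty(\mathcal M)}\le C\epsilon$.*

Theorem 2 is proved in Appendix C. The construction of Havrilla and Liao uses $O(\log d)$ blocks, feed-forward depth $O(\log\epsilon^{-1})$ and weights of order $\epsilon^{-2d/\beta}$. For $d\ge2\beta$, the two head counts have the same order in $\epsilon$ up to logarithms.

The faster statistical rate comes from the following key lemma, proved in Appendix D.2. Here $\mathcal N(\gamma,\cdot)$ is the covering number in the uniform norm on $X$.

**Lemma 1 (Covering number).** *The class $\mathcal T_\epsilon$ constructed for Theorem 2 satisfies, for $0<\gamma\le R$,*

$$\log\mathcal N(\gamma,\mathcal T_\epsilon)\le CD^{d+3}\,\epsilon^{-p}\Big(\frac\epsilon\gamma\Big)^2\Big(L+\log\frac R\gamma\Big)^5.$$

Both results rest on one observation. We arrange the tokens in groups, each holding the integer translates of one affine function of $x$. A head applies the same weights to every token. Its sum over a group therefore telescopes into a cubic polynomial plus a periodic function, apart from boundary effects.

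The polynomials lie in a space of fixed dimension and cost little entropy. The periodic parts have random phases, so they exhibit square-root cancellation across groups for every choice of weights. The group index is part of the positional encoding, which lets the heads perform a Fourier transform across groups. They can then reproduce a Fourier approximation of $f$ at a cost governed by the $\ell^2$ norm of its coefficients.

## 3 Consequences for Scaling Laws

Let $d\ge2\beta$, and let $N\asymp m$ be the number of trainable weights. Write the squared approximation error as $N^{-\alpha_N}$ and the squared generalization error as $n^{-\alpha_D}$. We suppress logarithms in this section. Theorem 2 gives $\alpha_N=2\beta/d$. Comparing the two terms of Theorem 1 gives two regimes.

| Regime | Squared error | Model size used | Relation between exponents |
|---|---|---|---|
| $n\lesssim\nu^{-d/\beta}$, including $\nu=0$ | $n^{-2\beta/d}$ | $n$ | $\alpha_D=\alpha_N$ |
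| $n\gtrsim\nu^{-d/\beta}$ | $(\nu^2/n)^{2\beta/(2\beta+d)}$ | $(n/\nu^2)^{d/(2\beta+d)}$ | $\alpha_D=\alpha_N/(1+\alpha_N)$ |

Havrilla and Liao derive the second relation from their upper bound. It is sharp only once noise dominates. In the first regime, model size and data size grow in proportion. These are worst-case statements about regression, and we have not tested them on language models.

## 4 Related Work

The closest work is Havrilla and Liao (2024), whose model and estimator we adopt. Shen et al. (2025) extend it to inputs near a manifold, again with exact labels and the rate $n^{-2\beta/(2\beta+d)}$. Shi and Liao (2026) obtain that rate on manifolds with two softmax blocks, and Lai and Sun (2026) treat higher smoothness on Euclidean domains. Jiao et al. (2026) study quantized transformers with one attention layer, including a subclass constrained to be Hölder, and prove the noisy rate in the ambient dimension. A Hölder constraint would also give a fast noiseless rate, through Lemma 6 and the entropy of the Hölder ball. However, it changes the estimator, and their networks have order $\epsilon^{-D/\beta}$ parameters.

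The noiseless exponent itself is known for other estimators (Kohler and Krzyżak, 2013; Bauer et al., 2017). DeVore et al. (2025) determine how minimax rates for Besov classes depend on the noise level. Madhow and Wang (2026) analyze randomly chosen interpolating ReLU networks with exact labels, and obtain a slower rate for Hölder targets. We know of no earlier proof of the optimal noiseless exponent for least squares over a transformer class defined only by its architecture and by bounds on weights and outputs.

Several of our tools are borrowed. Lemma 5 is Maurey's sampling argument (Pisier, 1981), used for networks by Barron (1993). Controlling complexity through weight size follows Bartlett (1998). Lemma 6 is an elementary variant of the optimistic rates of Srebro et al. (2010). The embedding uses random Fourier features (Rahimi and Recht, 2007), and their uniform sampling bound is of the type proved by Rudelson and Vershynin (2008). Lemma 4 is a multiscale relative of the localized kernel approximation of Hamm and Steinwart (2021). The new ingredients are the embedding and the decomposition of an arbitrary attention head in Lemma 3.

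## 5 Conclusion

**Conclusion.** Empirical risk minimization over one-block transformers attains the minimax exponent for Hölder regression with exact labels on low-dimensional data. Given a suitable embedding, bounded weights and weight sharing across tokens supply the needed regularization.

**Limitations.** Our embedding is designed for the proof, is obtained by a probabilistic argument, and uses more tokens than earlier constructions. We do not prove the same rate for sinusoidal encodings, trainable embeddings or softmax attention. The powers of $D$ and $\log n$ are not optimized. For $d<2\beta$, the head count in Theorem 2 and the noise term in Theorem 1 have worse exponents than the classical ones. We do not analyze how a minimizer is found.

## Appendix A. Notation

The letter $c$ denotes absolute constants. Both $c$ and $C$ may change from line to line. We write $[G]=\{1,\dots,G\}$ and $\|u\|_n^2=n^{-1}\sum_iu(x_i)^2$. A signed measure $\mu$ has total variation norm $\|\mu\|$ and Fourier transform $\hat\mu(\omega)=\int e^{-2\pi\mathrm i\omega\cdot x}d\mu(x)$. The space $\mathcal P$ of polynomials of degree at most three on $\mathbb R^D$ has dimension at most $4D^3$.

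Covering numbers refer to the uniform norm, with arbitrary measurable centers. We write $\operatorname{aco}\mathcal D$ for the closed convex hull of $\pm\mathcal D$. For $\Lambda\ge3D$, a family $\mathcal D$ on a cube $[-a,a]^D$ is **$\Lambda$-tame** if:

- its members are bounded by $1$ and are $(\Lambda/a)$-Lipschitz with respect to $\|\cdot\|_\infty$;
- $\mathcal N(\gamma,\mathcal D)\le(\Lambda/\gamma)^{2D}$ for $0<\gamma\le1$.

Let $B_2(z)=z^2-z+\frac16$ and $B_3(z)=z^3-\frac32z^2+\frac12z$ be the Bernoulli polynomials, and put $\tilde B_q(z)=B_q(z-\lfloor z\rfloor)$. Both $\tilde B_2$ and $\tilde B_3$ are $1$-periodic, $1$-Lipschitz, bounded by $1$ and of mean zero. Telescoping $B_q(z+1)-B_q(z)=qz^{q-1}$ gives, for an integer $k_0\ge|z|$ and $q\in\{2,3\}$,

$$\sum_{k=-k_0}^{k_0}(z-k)_+^{q-1}=\frac1q\Big[B_q(z+k_0+1)-\tilde B_q(z)\Big]. \tag{4}$$

We identify $\lambda=(\lambda_0,\lambda_1)\in\mathbb R^2$ with the affine function $\lambda(g)=\lambda_0+\lambda_1g$.

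## Appendix B. Details of the Transformer Class

Fix $0<\epsilon\le1$, recall that $L=\log(eDM/\epsilon)$, and set

$$S=D^{d/2}L\,\epsilon^{1-p/2},\qquad\Omega=\sqrt{d+p+2}\;D^{3/2}L\,\epsilon^{-1/\beta},\qquad m_0=\lceil D^2L^2S^2\epsilon^{-2}\rceil,$$

$$G=\Big\lceil\max\big\{(1+\sqrt DM\Omega)^6,\ D^2L^3S^2\epsilon^{-2}\big\}\Big\rceil,\qquad W=G^{1/6}.$$

Then $W\ge1+D^2M\ge2$, $1\le S\le\sqrt G$, $m_0\le G$ and $\log G\le CL$.

Group $g\in[G]$ will have a frequency $\omega_g\in\mathbb R^D$ with $\|\omega_g\|_2\le\Omega$, a phase $b_g\in[0,1]$, and a half-length $k_g\in\{2G+1,\dots,3G\}$. Put

$$t_g(x)=\omega_g\cdot x+b_g,$$

so that $|t_g|\le W$ on $X$. Let $\mathcal I$ be the family of sets $\{g:|\lambda(g)|\le k_g-W\}$, $\lambda\in\mathbb R^2$. It contains $[G]$. For $I\in\mathcal I$, $j\in\{0,1\}$, $q\in\{2,3\}$ and $\lambda\in\mathbb R^2$, define

$$\Phi_{I,j,q,\lambda}(x)=\sum_{g\in I}(g/G)^j\,\tilde B_q\big(t_g(x)+\lambda(g)\big).$$

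**Lemma 2 (Embedding).** *There are a constant $C_1$, with the same dependencies as $C$, and a choice of $(\omega_g,b_g,k_g)_{g\in[G]}$ with the following properties.*

**(E1)** *For all $\mathcal M,f$ satisfying Assumptions 1 and 2, and all signed measures $\mu$ on $\mathcal M$ with $\|\mu\|\le1$,*

$$\Big|\int f\,d\mu\Big|\le C\epsilon+C_1S\Big(\frac1G\sum_g|\hat\mu(\omega_g)|^2\Big)^{1/2}.$$

**(E2)** *For every $\lambda$, at most $23W$ indices $g$ satisfy $|k_g-\lambda(g)|\le W$.*

**(E3)** *Every $\Phi_{I,j,q,\lambda}$ is bounded on $X$ by $\Theta:=c\sqrt{DG\log G}$. Moreover, the family*

$$\mathcal D=\Big\{\frac{\Phi_{I,j,q,\lambda}}\Theta\Big\}\cup\Big\{\Big(\frac{(t_g-s)_+}{2W}\Big)^j:\ g\in[G],\ |s|\le W,\ j\in\{1,2\}\Big\}$$

*is $G^c$-tame on $X$.*

Lemma 2 is proved in Appendix E. Fix such a choice, and put

$$m=4m_0,\qquad\eta=15C_1S\sqrt G/m_0.$$

The input tokens are

$$h_{g,k}(x)=\Big(\frac{t_g(x)-k}G,\ \frac gG,\ 1\Big)^\top\quad(g\in[G],\ k\in\mathbb Z,\ |k|\le k_g),\qquad h_l=\eta e_3, \tag{5}$$

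with $h_l$ placed last. This is an embedding in the sense of Definition 1. Indeed, take $E'=e_1$, let row $(g,k)$ of $U$ be $\omega_g^\top/G$, let its last row be zero, and put the constant terms in $\mathrm{PE}$.

Let $\mathcal T_\epsilon$ be the full class of Definition 2 with this embedding, $m$ heads and the parameters (3). Since $l\le8G^2$ and $S^2\epsilon^{-2}=D^dL^2\epsilon^{-p}$, the size bounds of Theorem 2 hold.

Only the last column affects the output. After the attention layer, this column is

$$z(x)=\eta e_3+\eta\sum_{j=1}^m\sum_h\sigma(a_j\cdot h)\,V_jh,\qquad a_j=K_j^\top Q_je_3, \tag{6}$$

where $h$ runs over the tokens (5). The output is the first coordinate of $z+\mathrm{FFN}(z)$.

## Appendix C. Proof of the Approximation Theory

*Proof of Theorem 2.*

**Step 1: Fourier approximation.** Consider the compact convex subset of $C(\mathcal M)$

$$\mathcal F=\Big\{\operatorname{Re}\sum_g\zeta_ge^{2\pi\mathrm it_g}:\ \zeta\in\mathbb C^G,\ \|\zeta\|_2\le C_1S/\sqrt G\Big\}.$$

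For a signed measure $\mu$, we have $\sup_{u\in\mathcal F}\int u\,d\mu=C_1S(G^{-1}\sum_g|\hat\mu(\omega_g)|^2)^{1/2}$. By Hahn–Banach and (E1),

$$\operatorname{dist}(f,\mathcal F)=\sup_{\|\mu\|\le1}\Big(\int f\,d\mu-\sup_{u\in\mathcal F}\int u\,d\mu\Big)\le C\epsilon.$$

Fix $u\in\mathcal F$ attaining this distance, with coefficient vector $\zeta$.

**Step 2: Four heads compute a periodic sum.** Define

$$\psi(s)=\tilde B_2(s)-\tilde B_2(s+\tfrac12),\qquad\Psi_\lambda(x)=\sum_g\psi\big(t_g(x)+\lambda(g)\big).$$

Let $\lambda\in[0,1]^2$, $|v|\le1$ and $(\chi_0,\dots,\chi_3)=\frac13(-1,3,-3,1)$. For $j=0,\dots,3$, take the head

$$Q_j=e_1e_3^\top,\qquad K_j=e_1a_j^\top,\qquad V_j=v\chi_je_1e_3^\top,\qquad a_j=\Big(1,\ \lambda_1,\ \frac{\lambda_0+j/2}G\Big)^\top.$$

All its weights lie in $[-1,1]$. Write $z_g=t_g(x)+\lambda(g)$. On $X$ we have $|z_g+j/2|\le W+G+\frac52<k_g$. By (4), head $j$ contributes

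$$v\chi_j\Big(\frac\eta{2G}\sum_g\Big[B_2\big(z_g+\tfrac j2+k_g+1\big)-\tilde B_2\big(z_g+\tfrac j2\big)\Big]+\eta^3\frac{\lambda_0+j/2}G\Big)e_1$$

to (6). The last term comes from the token $h_l$. Summation against $\chi_j$ annihilates polynomials in $j$ of degree at most two, and $\sum_j\chi_j\tilde B_2(s+j/2)=-\frac43\psi(s)$. Hence the four heads together contribute exactly

$$\frac{2\eta v}{3G}\Psi_\lambda(x)\,e_1. \tag{7}$$

**Step 3: Fourier inversion across groups.** The expansion $\tilde B_2(s)=\sum_{k\ge1}\cos(2\pi ks)/(\pi k)^2$ gives $\int_0^1\psi(s)e^{-2\pi\mathrm is}ds=\pi^{-2}$. Integrating first in $\lambda_0$ and then in $\lambda_1$, we obtain

$$\int_{[0,1]^2}\Psi_\lambda(x)\,e^{-2\pi\mathrm i\lambda(g)}\,d\lambda=\pi^{-2}e^{2\pi\mathrm it_g(x)}.$$

Put $w(\lambda)=\operatorname{Re}\sum_g\zeta_ge^{-2\pi\mathrm i\lambda(g)}$. Then, by orthonormality of these exponentials,

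$$u=\pi^2\int_{[0,1]^2}w(\lambda)\Psi_\lambda\,d\lambda,\qquad\|w\|_{L^1}\le\|w\|_{L^2}\le\|\zeta\|_2\le\frac{C_1S}{\sqrt G}. \tag{8}$$

**Step 4: Sampling the heads.** If $w=0$, set all heads to zero. Otherwise, draw $\lambda$ with density $|w|/\|w\|_{L^1}$. Each $\Psi_\lambda/(2\Theta)$ is half the difference of two members of $\mathcal D$, so these functions form a $G^c$-tame family. Apply Lemma 5(a) to $\operatorname{sign}(w(\lambda))\Psi_\lambda/(2\Theta)$. It gives points $\lambda^{(1)},\dots,\lambda^{(m_0)}$ and signs $s_k$ such that

$$\Big\|u-\frac{\pi^2\|w\|_{L^1}}{m_0}\sum_{k=1}^{m_0}s_k\Psi_{\lambda^{(k)}}\Big\|_{L^\infty(X)}\le C\Theta\frac S{\sqrt G}\sqrt{\frac{DL}{m_0}}\le\frac{CSDL}{\sqrt{m_0}}\le C\epsilon.$$

By (8) and the choice of $\eta$, we have $\pi^2\|w\|_{L^1}/m_0\le2\eta/(3G)$. By (7), $4m_0$ heads therefore produce this sum in the first coordinate $z^1$ of $z$.

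**Step 5: Clipping.** Take $\mathrm{FFN}(z)=\big(\sigma(-z^1-R)-\sigma(z^1-R)\big)e_1$. The output is $z^1$ clipped to $[-R,R]$, so the network belongs to $\mathcal T_\epsilon$. Since $|f|\le R$, clipping does not increase the error. ∎

## Appendix D. Proof of the Generalization Theory

### D.1 Proof of Theorem 1

Choose

$$\epsilon=\max\big\{(\Gamma/n)^{1/p},\ (\nu^2\Gamma/n)^{1/(p+2)}\big\}. \tag{9}$$

We must bound the error by $C\epsilon^2$. If $\epsilon>1$, any nonempty class with $m=l=1$ suffices, because the error is at most $4R^2$.

Otherwise take $\mathcal T=\mathcal T_\epsilon$. Since $\epsilon^{-p}\le n/\Gamma$, we have $L\le L_n$ and $\epsilon^{-1/\beta}\le n^{1/d}$. The bounds on $m$ and $l$ follow from Theorem 2. For $R/n\le\gamma\le2R$, Lemma 1 gives

$$\log\big(2\mathcal N(\gamma,\mathcal T)\big)\le C\,\Gamma L_n^{-2}\epsilon^{2-p}\gamma^{-2}, \tag{10}$$

where for $\gamma\ge R$ we use $\mathcal N(\gamma,\mathcal T)=1$.

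Apply Lemma 6 to $\{\mathrm T-f:\mathrm T\in\mathcal T\}$ on $\mathcal M$, with $b=2R$ and $\gamma_0=R/n$. By (10) and (9),

$$\mathbb E\sup_{\mathrm T\in\mathcal T}\Big(\|\mathrm T-f\|_{L^2(Q)}^2-18\|\mathrm T-f\|_n^2\Big)_+\le\frac{C\Gamma\epsilon^{2-p}}n\le C\epsilon^2. \tag{11}$$

It remains to bound the empirical error. Let $\mathrm T^*$ be the approximant from Theorem 2. Minimality in (1) gives

$$\|\hat{\mathrm T}_n-f\|_n^2\le\|\mathrm T^*-f\|_n^2+\frac2n\sum_i\xi_i(\hat{\mathrm T}_n-\mathrm T^*)(x_i).$$

The first term is at most $C\epsilon^2$, which completes the proof for $\nu=0$.

For $\nu>0$, the noise term involving $\mathrm T^*$ has mean zero. Conditionally on the inputs, the truncated form of Dudley's (1967) entropy bound states that

$$\mathbb E_\xi\sup_{\mathrm T\in\mathcal T}\frac1n\sum_i\xi_i\mathrm T(x_i)\le c\nu\Big(\gamma_0+\frac1{\sqrt n}\int_{\gamma_0}^{2R}\sqrt{\log\mathcal N(\gamma,\mathcal T)}\,d\gamma\Big).$$

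By (10) and (9), the right side is at most $C(\nu^2\Gamma\epsilon^{2-p}/n)^{1/2}\le C\epsilon^2$. Hence $\mathbb E\|\hat{\mathrm T}_n-f\|_n^2\le C\epsilon^2$, and (11) finishes the proof. ∎

### D.2 Proof of Lemma 1 on the Covering Number

Consider arbitrary admissible weights. In (6), $\|a_j\|_\infty\le3\kappa^2$, the entries of $V_j$ are at most $\kappa$ in absolute value, and the token $h_l$ contributes a constant. Also $m\eta\Theta/G\le CS\sqrt{DL}$. By positive homogeneity and Lemma 3, each coordinate of $z$ belongs on $X$ to

$$\mathcal P+S'\operatorname{aco}\mathcal D,\qquad S'=CS\sqrt{DL}.$$

The quantities $m,l,\eta,S'$ and all token entries are at most $CG^c$. Hence $z$, and with it the polynomial part of each coordinate, is bounded on $X$ by $CG^c$.

The map $z\mapsto z+\mathrm{FFN}(z)$ is $C$-Lipschitz. It has at most $24$ weights, and it is $CG^c$-Lipschitz in these weights on the range of $z$. To cover $\mathcal T_\epsilon$ at scale $\gamma$, it therefore suffices to cover three kinds of objects.

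1. The three polynomial parts, at scale $\gamma/C$. A volume comparison in $\mathcal P$ bounds the entropy by $cD^3\log(CG^c/\gamma)$.
2. The feed-forward weights, at scale $\gamma/(CG^c)$. The entropy is at most $c\log(CG^c/\gamma)$.
3. The three elements of $\operatorname{aco}\mathcal D$, at scale $\gamma/(CS')\le1$. By (E3) and Lemma 5(b), the entropy is at most $CD^2(S'/\gamma)^2\log^2(CG^c/\gamma)$.

Now use $\log(CG^c/\gamma)\le C(L+\log(R/\gamma))$ and $D^2S'^2=CD^{d+3}L^3\epsilon^{2-p}$. Since $\gamma\le R$ and $\epsilon^{2-p}\ge1$, all three contributions satisfy the claimed bound. ∎

### D.3 Proof of Proposition 1

The manifold contains a bi-Lipschitz image of a $d$-cube. So for every $k$ it contains points $z_1,\dots,z_k$ at mutual distance at least $\delta=c_1k^{-1/d}$, where $c_1\in(0,1]$ depends on $\mathcal M$. Fix a smooth function $\chi$ supported in the open ball of radius $1/2$, with $\chi(0)=1$. For a sufficiently small $c_2\in(0,1/2]$, independent of $k$, all the functions

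$$f_s(x)=a\sum_js_j\chi\big((x-z_j)/\delta\big),\qquad a=c_2k^{-\beta/d},\quad s\in\{\pm1\}^k,$$

satisfy Assumption 2.

Let $Q$ give mass $q_j$ to $z_j$. Flipping $s_j$ changes the law of the sample by at most $nq_j$ in total variation distance. If $\nu>0$, Pinsker's inequality also bounds this distance by $\sqrt{nq_j}\,a/\nu$. Whenever either bound is at most $1/2$, the point $z_j$ contributes at least $a^2q_j/2$ to the risk averaged over $s$. This follows from $(t-a)^2+(t+a)^2\ge2a^2$.

We make three choices.

- Uniform $Q$ with $k=2n$ gives a lower bound of order $n^{-2\beta/d}$.
- Taking $k=2$ and $q_1=1/(2n)$ gives order $n^{-1}$.
- For $\nu>0$, uniform $Q$ with $k=\lceil(n/\nu^2)^{d/(2\beta+d)}\rceil$ gives order $\min\{1,\nu^2/n\}^{2\beta/(2\beta+d)}$.

The largest of these bounds proves the claim. ∎

## Appendix E. Building Blocks

**Lemma 3 (Head Lemma).** *Let the embedding be as in Lemma 2. For $a,v\in[-1,1]^3$, put*

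$$\mathrm A_{a,v}(x)=\sum_{g,k}\sigma\big(a\cdot h_{g,k}(x)\big)\;v\cdot h_{g,k}(x).$$

*As a function on $X$, $\mathrm A_{a,v}$ belongs to $\mathcal P+c(\Theta/G)\operatorname{aco}\mathcal D$.*

*Proof.* In this proof, subscripts on $a$ and $v$ denote coordinates. If $a_1=0$, then $\mathrm A_{a,v}$ is affine. Since $\sigma(t)=t+\sigma(-t)$, the functions $\mathrm A_{a,v}$ and $\mathrm A_{-a,v}$ differ by a quadratic polynomial. So we may assume $a_1>0$.

Put $\lambda(g)=(a_2g+a_3G)/a_1$ and $z_g=t_g(x)+\lambda(g)$. Substituting (5) gives

$$G\,\mathrm A_{a,v}=\sum_g\sum_{|k|\le k_g}\Big[\Big(\tau_0+\tau_1\frac gG\Big)(z_g-k)_++\tau_2(z_g-k)_+^2\Big],$$

where

$$\tau_0=a_1v_3-a_3v_1,\qquad\tau_1=a_1v_2-a_2v_1,\qquad\tau_2=a_1v_1/G.$$

Thus $|\tau_0|,|\tau_1|\le2$ and $|\tau_2|\le1/G$, however small $a_1$ is. We split the groups into three cases.

**Case 1: $|\lambda(g)|\le k_g-W$.** These groups form a set $I\in\mathcal I$, and $|z_g|\le k_g$ throughout $X$. By (4), their total contribution is a member of $\mathcal P$ minus

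$$\frac{\tau_0}2\Phi_{I,0,2,\lambda}+\frac{\tau_1}2\Phi_{I,1,2,\lambda}+\frac{\tau_2}3\Phi_{I,0,3,\lambda}.$$

This function lies in $3\Theta\operatorname{aco}\mathcal D$.

**Case 2: $|\lambda(g)|>k_g+W$.** No $z_g-k$ changes sign on $X$, so the group contributes a member of $\mathcal P$.

**Case 3: the remaining groups.** By (E2), applied to $\lambda$ and $-\lambda$, there are at most $46W$ of them. Within such a group, the term with index $k$ is a polynomial on $X$ unless $s=k-\lambda(g)$ lies in $[-W,W]$. This leaves at most $3W$ indices.

Each remaining term is a combination of $(t_g-s)_+$ and $(t_g-s)_+^2$. It lies in $9W\operatorname{aco}\mathcal D$, because $4\cdot2W+(2W)^2/G\le9W$. All these terms together lie in $cW^3\operatorname{aco}\mathcal D$, and $W^3=\sqrt G\le c\Theta$. ∎

The next lemma supplies the distribution of the frequencies.

**Lemma 4 (Frequency distribution).** *There is a probability measure $\rho$ on $\{\|\omega\|_2\le\Omega\}$ with the following property. For all $\mathcal M,f$ satisfying Assumptions 1 and 2, and all signed measures $\mu$ on $\mathcal M$ with $\|\mu\|\le1$,*

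$$\Big|\int f\,d\mu\Big|\le C\epsilon+CS\|\hat\mu\|_{L^2(\rho)}.$$

*Proof.* Let $J=\lceil\beta^{-1}\log_2(1/\epsilon)\rceil$. For $0\le j\le J$, put

$$\delta_j=2^{-j},\qquad s_j=\frac{\delta_j}{D(\sqrt D+\sqrt{2L})}.$$

Then $J+1\le CL$ and $\epsilon^{1/\beta}/2\le\delta_J\le\epsilon^{1/\beta}$. Let $\mathbb B_j$ be the centered ball of radius $\delta_j$. Let $\varphi_j$ be the convolution of the uniform density on $\mathbb B_j$ with the density of $N(0,s_j^2I)$. It is even, and $\int\|y\|_2\varphi_j(y)dy\le2\delta_j$. Let $A_j$ denote convolution with $\varphi_j$.

**Step 1: Multiscale decomposition.** Write $\Delta_yF(x)=F(x)-F(x-y)$. Applying the fundamental theorem of calculus $r-1$ times, and then Assumption 2, gives

$$|\Delta_{y_1}\cdots\Delta_{y_r}F|\le H_f\|y_1\|_2\cdots\|y_{r-1}\|_2\,\|y_r\|_2^{\beta-r+1}.$$

Averaging over independent $y_1,\dots,y_r$ with density $\varphi_j$ yields $\|(I-A_j)^rF\|_\infty\le H_f(2\delta_j)^\beta$. Define

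$$P_j=I-(I-A_j)^r=A_j\sum_{k=0}^{r-1}(I-A_j)^k.$$

The last sum has norm at most $2^r$ on $L^\infty$. These operators commute, so

$$P_JF=P_0F+\sum_{j=1}^J\big[P_j(I-P_{j-1})F-P_{j-1}(I-P_j)F\big].$$

Collecting terms, we find $P_JF=\sum_{j=0}^JA_ju_j$ with $\|u_j\|_\infty\le C\delta_j^\beta$. Since $\|F-P_JF\|_\infty\le C\epsilon$,

$$\Big|\int f\,d\mu\Big|\le C\epsilon+C\sum_{j=0}^J\delta_j^\beta\|\varphi_j*\mu\|_{L^1}. \tag{12}$$

**Step 2: Localization.** Let $E_j$ be the set of points within distance $(1+1/D)\delta_j$ of $\mathcal M$. A standard Gaussian vector has norm above $\sqrt D+\sqrt{2L}$ with probability at most $e^{-L}\le\epsilon$. Hence $\int_{E_j^c}|\varphi_j*\mu|\le\epsilon$.

Cover $\mathcal M$ by balls of radius $\delta_j/D$ and enlarge each to radius $(1+2/D)\delta_j$. This gives $|E_j|\le e^2C_{\mathcal M}(D/\delta_j)^d|\mathbb B_j|$. By Cauchy–Schwarz,

$$\|\varphi_j*\mu\|_{L^1}\le\epsilon+C(D/\delta_j)^{d/2}|\mathbb B_j|^{1/2}\|\varphi_j*\mu\|_{L^2}. \tag{13}$$

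**Step 3: Passing to frequencies.** By Plancherel's theorem, $d\tilde\rho_j=|\mathbb B_j|^{-1}|\widehat{\mathbf 1_{\mathbb B_j}}|^2d\omega$ is a probability measure, and

$$|\mathbb B_j|\,\|\varphi_j*\mu\|_{L^2}^2=\int e^{-4\pi^2s_j^2\|\omega\|_2^2}|\hat\mu(\omega)|^2\,d\tilde\rho_j(\omega).$$

We have $s_j\ge\epsilon^{1/\beta}/(5D^{3/2}\sqrt L)$. So for $\|\omega\|_2>\Omega$, the exponential factor is at most $e^{-(d+p+2)L}\le(\epsilon/S)^2$. Form $\rho_j$ from $\tilde\rho_j$ by moving the mass outside $\{\|\omega\|_2\le\Omega\}$ to the origin. Since $|\hat\mu|\le1$,

$$|\mathbb B_j|^{1/2}\|\varphi_j*\mu\|_{L^2}\le\|\hat\mu\|_{L^2(\rho_j)}+\epsilon/S. \tag{14}$$

Let $\rho=(J+1)^{-1}\sum_j\rho_j$. Then $\sum_j\|\hat\mu\|_{L^2(\rho_j)}\le(J+1)\|\hat\mu\|_{L^2(\rho)}$. Moreover, $\delta_j^{\beta-d/2}\le C\epsilon^{1-p/2}$ for all $j\le J$, both when $d\le2\beta$ and when $d>2\beta$. Substituting (13) and (14) into (12) gives the bound $C\epsilon+CS(\|\hat\mu\|_{L^2(\rho)}+\epsilon/S)$, as required. ∎

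*Proof of Lemma 2.* We choose the frequencies, the lengths and the phases, in this order.

**Step 1: Frequencies.** Let $\mathcal D_0$ consist of the functions $\omega\mapsto\cos(2\pi\omega\cdot x)$ and $\omega\mapsto\sin(2\pi\omega\cdot x)$ on $[-\Omega,\Omega]^D$, for $x\in X$. They are $2\pi DM\Omega$-Lipschitz in each of $\omega/\Omega$ and $x/M$. Hence $\mathcal D_0$ is $G^c$-tame.

Draw $\omega_1,\dots,\omega_G$ independently from $\rho$. Apply Lemma 6 to $\operatorname{aco}\mathcal D_0$ with $b=1$ and $\gamma_0=1/G$, and bound the entropy by Lemma 5(b). It follows that some realization satisfies

$$\int u^2d\rho\le\frac{18}G\sum_gu(\omega_g)^2+\frac{cD^2\log^3G}G\qquad\text{for all }u\in\operatorname{aco}\mathcal D_0.$$

By the choice of $G$, the last term is at most $C\epsilon^2/S^2$. If $\mu$ is supported in $X$ and $\|\mu\|\le1$, the real and imaginary parts of $\hat\mu$ lie in $\operatorname{aco}\mathcal D_0$. Lemma 4 now gives (E1).

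**Step 2: Lengths.** Draw the $k_g$ independently and uniformly from $\{2G+1,\dots,3G\}$. For $g_1<g_2$, let $N_{g_1,g_2}$ count the indices $g$ strictly between them for which $k_g$ is within vertical distance $2W$ of the chord through $(g_1,k_{g_1})$ and $(g_2,k_{g_2})$.

Given the endpoints, this is a sum of independent indicators with total mean at most $4W+1\le5W$. Hence

$$\mathbb P(N_{g_1,g_2}\ge22W)\le e^{5(e-1)W-22W}\le e^{-13W}<G^{-2}.$$

By a union bound, we can fix lengths with $N_{g_1,g_2}<22W$ for all pairs.

Suppose at least two indices satisfy $|k_g-\lambda(g)|\le W$, and let $g_1,g_2$ be the extreme ones. Their chord is within $W$ of $\lambda$ on $[g_1,g_2]$, so $N_{g_1,g_2}$ counts every other such index. There are therefore at most $22W+2\le23W$ in total. This is (E2).

**Step 3: Phases.** Each member of $\mathcal I$ is cut out of the $G$ points $(g,k_g-W)$ by two half-planes. Half-planes have VC dimension three, so Sauer's lemma gives $|\mathcal I|\le(G+1)^6$.

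Draw the $b_g$ independently and uniformly from $[0,1]$. For fixed $I,j,q,\lambda,x$, the value $\Phi_{I,j,q,\lambda}(x)$ is a sum of at most $G$ independent centered variables bounded by $1$. By Hoeffding's inequality, it exceeds $t$ in absolute value with probability at most $2e^{-t^2/(2G)}$.

Since $g$ is an integer, $\Phi$ is $1$-periodic in $\lambda_0$ and in $\lambda_1$. With respect to $\|\cdot\|_\infty$, it is $2G^2$-Lipschitz in $\lambda$ and $G^2$-Lipschitz in $x/M$. Take a $G^{-2}$-net of $[-1,1]^D\times[0,1]^2$ with at most $G^{2D+4}$ points. A union bound over this net and over $I,j,q$ gives phases for which $|\Phi|\le c\sqrt{DG\log G}$ on the net. Leaving the net adds at most $3$. This proves the uniform bound in (E3).

Finally, $\mathcal D$ is a union of at most $G^c$ families. Each is indexed by at most two real parameters in intervals of length at most $G$, and is $G^c$-Lipschitz in these parameters and in $x/M$. Hence $\mathcal N(\gamma,\mathcal D)\le G^c\gamma^{-2}$ for $0<\gamma\le1$, and $\mathcal D$ is $G^c$-tame. ∎

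## Appendix F. Other Lemmas

**Lemma 5 (Maurey sampling).** *Let $\mathcal D$ be $\Lambda$-tame.*

*(a) Let $u$ be a random function with values in $\pm\mathcal D$. For every $k\ge1$, there are realizations $u_1,\dots,u_k$ such that*

$$\Big\|\mathbb Eu-\frac1k\sum_ju_j\Big\|_\infty\le c\sqrt{\frac{D\log(\Lambda k)}k}.$$

*(b) For $0<\gamma\le1$, we have $\log\mathcal N(\gamma,\operatorname{aco}\mathcal D)\le cD^2\gamma^{-2}\log^2(\Lambda/\gamma)$.*

*Proof.* (a) Take independent copies $u_j$ and an $a/(\Lambda k)$-net of the cube with $\lceil\Lambda k\rceil^D$ points. Hoeffding's inequality and a union bound give the estimate on the net with positive probability. Leaving the net adds at most $2/k$.

(b) Let $k=\lceil c'D\gamma^{-2}\log(\Lambda/\gamma)\rceil$. Since $\Lambda\ge3D$, we have $\Lambda k\le2c'(\Lambda/\gamma)^3$. So the bound in (a) is at most $\gamma/4$ for a large absolute constant $c'$. Every member of $\operatorname{aco}\mathcal D$ is then within $\gamma/2$ of an average of $k$ members of $\pm\mathcal D$. Replacing these by points of a $\gamma/2$-net leaves at most $\big(2(2\Lambda/\gamma)^{2D}\big)^k$ averages. ∎

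**Lemma 6 (Level sets).** *Let $\mathcal U$ be a totally bounded family of measurable functions with $|u|\le b$. Let $P_n$ be the empirical measure of $n$ independent draws from $P$. For $0<\gamma_0\le b$,*

$$\mathbb E\sup_{u\in\mathcal U}\big(Pu^2-18P_nu^2\big)_+\le9\gamma_0^2+\frac{36}n\int_{\gamma_0}^b\gamma\log\big(2\mathcal N(\gamma,\mathcal U)\big)\,d\gamma.$$

*Proof.* By passing to a dense subfamily, we may assume $\mathcal U$ is countable. If $P(A)=q$, then

$$\mathbb E\exp\Big(\frac n2\big(P(A)-2P_n(A)\big)\Big)=e^{nq/2}(1-q+q/e)^n\le1.$$

For a finite nonempty family $\mathcal A$ of sets, Jensen's inequality therefore gives

$$\mathbb E\max_{A\in\mathcal A}\big(P(A)-2P_n(A)\big)_+\le\frac2n\log(2|\mathcal A|).$$

If $\|u-v\|_\infty\le\gamma$, then $\{|u|>3\gamma\}\subset\{|v|>2\gamma\}\subset\{|u|>\gamma\}$. Letting $v$ range over a minimal $\gamma$-net shows that

$$Z_\gamma:=\sup_{u\in\mathcal U}\big(P(|u|>3\gamma)-2P_n(|u|>\gamma)\big)_+$$

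has expectation at most $\frac2n\log(2\mathcal N(\gamma,\mathcal U))$. For every $u\in\mathcal U$,

$$Pu^2=18\int_0^b\gamma\,P(|u|>3\gamma)\,d\gamma\le9\gamma_0^2+18P_nu^2+18\int_{\gamma_0}^b\gamma Z_\gamma\,d\gamma.$$

Taking the supremum over $u$ and then the expectation proves the lemma. ∎
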